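\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,hmargin=2.3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{teor}{Theorem}[section]
\newtheorem{prop}[teor]{Proposition}
\newtheorem{lem}[teor]{Lemma}
\newtheorem{cor}[teor]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ep}{\varepsilon}
\newcommand{\HT}{H_{\mathrm{TAP}}}
\newcommand{\IT}{I_{\mathrm{TAP}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\On}{On}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\ath}{artanh}
\DeclareMathOperator{\Band}{Band}
\DeclareMathOperator{\Law}{Law}

\begin{document}

\title[The TAP variational principle for Ising spins]{The TAP variational principle for Ising mixed $p$-spin models and its phase diagram}
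\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove the Thouless--Anderson--Palmer (TAP) variational principle for every finite Ising mixed $p$-spin model without external field, at every temperature. The free energy is the maximum of TAP energy plus quenched TAP complexity, over solutions that satisfy a stability condition stronger than Plefka's. In this statement solutions are allowed a vanishing error and are counted at macroscopic resolution.

The maximizer is unique. We express its overlap, its law of magnetizations, its energy and its complexity through the Parisi measure. The stability condition is what prevents over-counting: it allows the TAP iteration to recover a solution from a single configuration of its state. Started from a Gibbs sample, this iteration finds a dominant solution.

If the maximizer is not marginally stable, and either the Parisi measure is $\delta_0$ or the maximizer lies at the top of its support, then the principle also holds for the plain number of exact local maxima of the TAP energy.
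\end{abstract}

\maketitle

\section{Introduction}
Physicists describe a mean field spin glass as a collection of states, one for each stable solution of the TAP equations, and compute the partition function by adding up the weights of these solutions \cite{TAP77,BM80,DY83,KT87,Rie92}. For Ising spins the mathematical theory has mostly dealt with the equations themselves and with the largest term of the sum \cite{Bol14,AJ19,CP18,CPS23,CPS21}. Belius and Schmidt \cite{BS22} wrote the whole sum as a variational principle, the maximum of energy plus complexity. They observed that it can only hold under a condition stronger than Plefka's, and solved it for the pure spherical models. Their heuristic derivation assumes that over-counting between different solutions is negligible. In this article we prove and solve the variational principle for Ising mixed $p$-spin models, including the Sherrington--Kirkpatrick model. We also show that the condition of \cite{BS22} is the reason why there is no over-counting.

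For $x,y\in\R^N$ write $\ip xy=\frac1N\sum_ix_iy_i$ and $\|x\|^2=\ip xx$. Let $\xi(x)=\sum_{p=2}^Pa_px^p$ be a non-zero polynomial with $a_p\ge0$, and let
\begin{equation}\label{eq:H}
H(x)=\sum_{p=2}^P\frac{\sqrt{a_p}}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p}J_{i_1\dots i_p}x_{i_1}\cdots x_{i_p}
\end{equation}
with independent standard Gaussian coefficients $J$. Then $\E H(x)H(y)=N\xi(\ip xy)$. For $\beta>0$ and $A\subset\{-1,1\}^N$ put $Z(A)=\sum_{\sigma\in A}e^{\beta H(\sigma)}$, and let $Z_N=Z(\{-1,1\}^N)$. The free energy $\frac1N\log Z_N$ converges in probability to a constant $f(\beta)$ \cite{Tal06,Pan14}.

For $m\in[-1,1]^N$ let $q_m=\|m\|^2$ and $\mu_m=\frac1N\sum_i\delta_{m_i}$. Let $\ent(a)$ be the entropy of a sign with mean $a$, and $\Ent(m)=\sum_i\ent(m_i)$. The \emph{TAP energy} is
\begin{equation}\label{eq:HTAP}
\HT(m)=\beta H(m)+\Ent(m)+N\On(q_m),\qquad \On(q)=\tfrac{\beta^2}2\big(\xi(1)-\xi(q)-\xi'(q)(1-q)\big).
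\end{equation}
With functions applied coordinatewise, its gradient is
\begin{equation}\label{eq:grad}
\nabla\HT(m)=\beta\nabla H(m)-\ath m-b(q_m)m,\qquad b(q)=\beta^2\xi''(q)(1-q).
\end{equation}
We call $m\in(-1,1)^N$ an \emph{$\ep$-solution} if $\|\nabla\HT(m)\|\le\ep$. Let $d$ be the Wasserstein-$1$ distance between probability measures on $[-1,1]$. An $\ep$-solution is \emph{of type $(U,\mu)$} if
\begin{equation}\label{eq:type}
|\tfrac1N\HT(m)-U|\le\ep\quad\text{and}\quad d(\mu_m,\mu)\le\ep .
\end{equation}
Let $\mathcal N_N(U,\mu;\ep,\delta)$ be the largest number of $\ep$-solutions of type $(U,\mu)$ with pairwise distances $\|m-m'\|\ge\delta$. The quenched \emph{TAP complexity} is
\begin{equation}\label{eq:I}
\IT(U,\mu)=\lim_{\delta\downarrow0}\lim_{\ep\downarrow0}\limsup_{N\to\infty}\frac1N\log\mathcal N_N(U,\mu;\ep,\delta).
\end{equation}
The $\limsup$ is taken in probability, that is, $\limsup X_N=\inf\{x:P(X_N>x)\to0\}$. The two outer limits are monotone.

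Next we define the relevant solutions. Given $\mu$, let $a\sim\mu$, let $\varsigma$ be a sign with conditional mean $a$, and let $B$ be an independent Brownian motion. Put $q_\mu=\E a^2$ and
\begin{equation}\label{eq:gamma}
Y_t=\tanh(\ath a+t\varsigma+B_t),\qquad \gamma_\mu(t)=\E Y_t^2-q_\mu,
\end{equation}
where $Y_t=a$ if $|a|=1$. The set of \emph{relevant} laws is
\begin{equation}\label{eq:D}
D_\beta=\Big\{\mu:\ q_\mu<1,\ \gamma_\mu\big(\beta^2\xi'(q_\mu+r)-\beta^2\xi'(q_\mu)\big)<r\ \text{ for all }r\in(0,1-q_\mu]\Big\}.
\end{equation}

\begin{teor}[TAP variational principle]\label{thm:vp}
For every $\xi$ as above and every $\beta>0$,
\begin{equation}\label{eq:vp}
f(\beta)=\max_{U\in\R,\ \mu\in D_\beta}\{U+\IT(U,\mu)\}.
\end{equation}
\end{teor}

To describe the maximizer we recall the Parisi formula. For a distribution function $\zeta$ on $[0,1]$ let $\Phi_\zeta$ solve
\begin{equation}\label{eq:pde}
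\partial_s\Phi_\zeta+\tfrac{\beta^2}2\xi''(s)\big(\partial_x^2\Phi_\zeta+\zeta(s)(\partial_x\Phi_\zeta)^2\big)=0,\qquad\Phi_\zeta(1,x)=\log2\cosh x .
\end{equation}
For $h\in\R$ put $\cP(\zeta,h)=\Phi_\zeta(0,h)-\frac{\beta^2}2\int_0^1s\xi''(s)\zeta(s)ds$ and
\begin{equation}\label{eq:sde}
M_s=\partial_x\Phi_\zeta(s,X_s),\qquad dX_s=\beta^2\xi''(s)\zeta(s)M_s\,ds+\beta\sqrt{\xi''(s)}\,dB_s,\qquad X_0=h .
\end{equation}
Then $f(\beta)=\min_\zeta\cP(\zeta,0)$, and the minimizer $\zeta_P$ is unique \cite{Tal06,Pan14,AC15}. Let $q_P$ be the largest point in its support. Unless stated otherwise, $M$ refers to $\zeta=\zeta_P$ and $h=0$. It satisfies $\E M_{q_P}^2=q_P$. Define
\begin{equation}\label{eq:star}
\begin{gathered}
q_*=\max\{q\in[0,1]:\E M_q^2=q\},\qquad \mu_*=\Law(M_{q_*}),\\
I_*=\frac{\beta^2}2\int_{q_P}^{q_*}\xi''(s)\big(s-\E M_s^2\big)ds,\qquad U_*=f(\beta)-I_*.
\end{gathered}
\end{equation}

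\begin{teor}[The dominant solutions]\label{thm:max}
The pair $(U_*,\mu_*)$ is the only maximizer in \eqref{eq:vp}, and $\IT(U_*,\mu_*)=I_*\ge0$. The same value is obtained with $\liminf$ in place of $\limsup$ in \eqref{eq:I}.
\end{teor}

The resulting phase diagram is shown in Table \ref{tab}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|l|}
\hline
Phase & $f(\beta)$ & Dominant solutions\\
\hline\hline
$q_P=q_*=0$ & annealed & $\|m\|=o(1)$, complexity $0$\\
$q_P=0<q_*$ & annealed & $q_m\approx q_*$, complexity $I_*$, energy $f(\beta)-I_*$\\
$0<q_P=q_*$ & below annealed & $q_m\approx q_P$, complexity $0$, energy $f(\beta)$\\
$0<q_P<q_*$ & below annealed & $q_m\approx q_*$, complexity $I_*$, energy $f(\beta)-I_*$\\
\hline
\end{tabular}
\medskip
\caption{The four cases of Theorem \ref{thm:max}. The annealed free energy is $\log2+\frac{\beta^2}2\xi(1)$.}\label{tab}
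\end{table}

Our next result attaches a set of configurations to each term of the sum. For $\sigma\in\{-1,1\}^N$ define the \emph{TAP iteration} $m^l=m^l(\sigma)$ by
\begin{equation}\label{eq:iter}
m^{-1}=0,\qquad m^0=\sigma,\qquad m^{l+1}=\tanh\big(\beta\nabla H(m^l)-b(q_{m^l})m^{l-1}\big).
\end{equation}
This is Bolthausen's scheme \cite{Bol14}, started from a configuration. For fixed $k$, the \emph{state} of $\sigma$ at resolution $\delta$ is $\mathcal C_\delta(\sigma)=\{\tau:\|m^k(\tau)-m^k(\sigma)\|\le\delta\}$.

\begin{teor}[The state of a Gibbs sample]\label{thm:gibbs}
Given $H$, let $\sigma$ have law $e^{\beta H(\sigma)}/Z_N$. Probabilities below refer to the pair $(H,\sigma)$.
\begin{enumerate}[(a)]
\item For every $\ep>0$ and every large enough $k$ there is $c>0$ such that, for large $N$, the vector $m^k(\sigma)$ is an $\ep$-solution of type $(U_*,\mu_*)$ with probability at least $1-e^{-cN}$.
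\item Let $\eta>0$. If $\delta$ is small enough and then $k$ is large enough, then $|\frac1N\log Z(\mathcal C_\delta(\sigma))-U_*|\le\eta$ with probability tending to one.
\end{enumerate}
\end{teor}

We turn to exact solutions. Define $I_{\rm crit}(U,\mu)$ and $I_{\max}(U,\mu)$ as in \eqref{eq:I}, but from the plain number of critical points, respectively local maxima, of $\HT$ that satisfy \eqref{eq:type}. No separation is imposed. The count $I_{\max}$ corresponds to the one used in \cite{BS22}.

\begin{teor}[Exact solutions]\label{thm:exact}
\leavevmode
\begin{enumerate}[(a)]
\item We have $I_{\max}(U,\mu)\le I_{\rm crit}(U,\mu)\le\IT(U,\mu)$ for all $(U,\mu)$, except possibly when both $\mu=\delta_0$ and $\beta^2\xi''(0)=1$.
\item Assume that $q_P\in\{0,q_*\}$ and that the maximizer is not marginal:
\begin{equation}\label{eq:nonmarg}
\beta^2\xi''(q_*)\int(1-a^2)^2\mu_*(da)<1.
\end{equation}
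Then Theorems \ref{thm:vp} and \ref{thm:max} hold with $I_{\max}$ or $I_{\rm crit}$ in place of $\IT$. Moreover $\mu_*$ is an interior point of $D_\beta$, and for every closed neighbourhood $\mathcal K\subset D_\beta$ of $\mu_*$,
\begin{equation}\label{eq:sum}
\frac1N\log\sum_{m\text{ local maximum},\ \mu_m\in\mathcal K}e^{\HT(m)}\longrightarrow f(\beta)\quad\text{in probability.}
\end{equation}
\end{enumerate}
\end{teor}

We do not prove that the dominant solutions can be taken exact when \eqref{eq:nonmarg} fails, as it does under full replica symmetry breaking at $q_*$, or when $0<q_P<q_*$. Theorems \ref{thm:vp}--\ref{thm:gibbs} do cover these cases.

For the pure models at high temperature everything is explicit. Let $\gamma(t)=\gamma_{\delta_0}(t)=\E\tanh^2(t+B_t)$.

\begin{cor}[Dynamic phase of the pure models]\label{cor:pure}
Let $\xi(x)=x^p$ with $p\ge3$. Let $\beta_d^2=\min_{t>0}t/(p\gamma(t)^{p-1})$, and let $\beta_s$ be the largest $\beta$ with $q_P=0$. Then $\beta_d<\beta_s$, and $q_*=0$ for $\beta<\beta_d$. For $\beta\in[\beta_d,\beta_s)$ we have $I_*>0$, and $q_*$ is the largest solution of $q=\gamma(\beta^2pq^{p-1})$. The assumptions of Theorem \ref{thm:exact}(b) hold for all but finitely many $\beta\le\beta_s$.
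\end{cor}

\subsection{The condition \texorpdfstring{$\mu\in D_\beta$}{on the law}}
Letting $r\downarrow0$ in \eqref{eq:D} gives Plefka's condition \cite{Ple82}
\begin{equation}\label{eq:plefka}
\beta^2\xi''(q_\mu)\int(1-a^2)^2\mu(da)\le1.
\end{equation}
As noted in \cite{BS22} for spherical spins, this condition alone cannot give \eqref{eq:vp}. If $\xi''(0)=0$ it admits $m=0$ at every temperature, and $\frac1N\HT(0)$ is the annealed free energy.

For spherical spins the sign $\varsigma$ is replaced by a Gaussian of conditional variance $1-q$, and $\gamma_\mu(t)$ becomes $t(1-q)^2/(1+t(1-q))$. Writing $r=\rho(1-q)$, the inequality in \eqref{eq:D} turns into
\[
\beta^2(1-q)\frac{\xi'(q+\rho(1-q))-\xi'(q)}{\rho}<\frac1{1-\rho}.
\]
This is the condition of \cite{BS22}, with strict inequality. There it is taken from a replica computation. Here it is the condition under which \eqref{eq:iter} returns to a solution.

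\subsection{Relation to earlier work}
Chen and Panchenko \cite{CP18} and Chen, Panchenko and Subag \cite{CPS23,CPS21} express $f(\beta)$ as the maximum of a TAP functional, with no complexity term. Boursier \cite{Bou26a,Bou26b} studies the annealed complexity and the large deviations of the generalized TAP functional, and formulates conjectures on its quenched complexity. Pei \cite{Pei26} describes its near-maximizers for convex $\xi$. For spherical spins, lower bounds on the free energy by exponentially many TAP solutions appear in \cite{BJ24}. Shattering is known for large $p$ \cite{AMS23,GJK23}. Convergence of Bolthausen's iteration was studied at high temperature in \cite{Bol14,CT21}. To our knowledge the upper bound in \eqref{eq:vp}, the quenched count in Theorem \ref{thm:max}, and Theorem \ref{thm:gibbs} are new.

Our proofs use the results of \cite{CPS23}, and through them the Parisi formula. They do not give an independent derivation of that formula. Several ideas are borrowed. The use of many orthogonal replicas to make estimates uniform over the centre of a band is due to Subag \cite{Sub24}; see also \cite{HS23}. The link between the dynamic transition and message passing started from an equilibrium configuration comes from physics \cite{MM06}. The transfer of exponentially likely events from a planted model goes back to \cite{ACO08}. Our bound on the Franz--Parisi potential \cite{FP95} follows \cite{EK18}.

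\subsection{Further results and structure of the paper}
Section \ref{sec:heur} explains the condition \eqref{eq:D}, and Section \ref{sec:prel} collects known results. Section \ref{sec:band} contains the main step, Proposition \ref{prop:band}, which describes the iteration \eqref{eq:iter} near all solutions with a given law at once. The upper bound in \eqref{eq:vp} follows in Section \ref{sec:upper}. Section \ref{sec:top} constructs a solution of energy $f(\beta)$. Theorems \ref{thm:vp}--\ref{thm:gibbs} are proved in Section \ref{sec:opt}, and Theorem \ref{thm:exact} and Corollary \ref{cor:pure} in Section \ref{sec:exact}.

From now on we replace $\xi$ by $\beta^2\xi$, set $\beta=1$, and write $f$ and $D$. ``With high probability'' means with probability tending to one as $N\to\infty$.

\section{Heuristic derivation of the condition}\label{sec:heur}
Fix a law $\mu$ with $q=q_\mu<1$. For $r\ge0$ put
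\begin{gather*}
\xi_q(r)=\xi(q+r)-\xi(q)-\xi'(q)r,\qquad\Gamma_\mu(r)=\gamma_\mu(\xi_q'(r)),\\
\Psi_\mu(r)=\frac12\int_0^r\xi''(q+s)\big(\Gamma_\mu(s)-s\big)ds .
\end{gather*}
We write $\Psi_\mu\le0$ if this holds on $[0,1-q]$. With $t=\xi_q'(r)$, a change of variables and an integration by parts give
\begin{equation}\label{eq:Psi}
2\Psi_\mu(r)=\xi_q(r)-tr+\int_0^t\gamma_\mu .
\end{equation}

Let $m$ be a solution with law $\mu$. One expects $e^{\HT(m)}$ to be the weight of a set of configurations in a band around $m$. These weights can be added if a configuration determines the solution it came from. So take a typical configuration $\sigma$ from this set and run \eqref{eq:iter}.

Suppose that $m^l$ has overlap $q+r$ with $\sigma$. A Gaussian computation suggests that the coordinates of the next field look like $\ath m_i+t\sigma_i+B_t$, where $t=\xi_q'(r)$. The next overlap is then $q+\Gamma_\mu(r)$. This leads to the sequences
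\begin{equation}\label{eq:rl}
r_0=1-q,\qquad r_{l+1}=\Gamma_\mu(r_l),\qquad t_l=\xi'_q(r_l),\qquad Q_l=q+r_l,
\end{equation}
with $\|m^l-m\|^2\approx r_l$. The iteration should therefore return to $m$ exactly when $r_l\to0$. The difficulty is that this must hold simultaneously for exponentially many $m$. These depend on $H$, and near them $H$ need not look typical.

\subsection{Properties of the recursion}
Let $\nu_0=\Law(\varsigma)$, $\nu_{l+1}=\Law(Y_{t_l})$ and $E_l=\xi_q(r_l)+(1-Q_l)t_l$.

\begin{lem}\label{lem:rec}
\leavevmode
\begin{enumerate}[1)]
\item We have $Y_t=\E[\varsigma\mid a,(u\varsigma+B_u)_{u\le t}]$ and $\gamma_\mu'(t)=\E(1-Y_t^2)^2$. Moreover
\begin{equation}\label{eq:logmgf}
\E\log\sum_{\tau=\pm1}\frac{1+a\tau}2e^{(t\varsigma+B_t)\tau}=\frac12\int_0^t(1+q+\gamma_\mu).
\end{equation}
\item The sequence $r_l$ decreases to the largest fixed point $r_\infty$ of $\Gamma_\mu$, and $\mu\in D$ if and only if $r_\infty=0$. In that case $\Psi_\mu\le0$. If in addition \eqref{eq:plefka} is strict, then $\mu$ is an interior point of $D$.
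\item As $l\to\infty$, we have $E_l+\int\ent d\nu_l-\int\ent d\mu+\On(Q_l)-\On(q)\to\Psi_\mu(r_\infty)$.
\end{enumerate}
\end{lem}

\begin{proof}
1) The first claim is Bayes' rule. Hence $t\varsigma+B_t=\int_0^tY_udu+\tilde B_t$ for a Brownian motion $\tilde B$ in the filtration of the observations, and $dY=(1-Y^2)d\tilde B$. It\^o's formula gives the other claims. It also gives $\frac d{dt}\E\ent(Y_t)=-\frac12(1-q-\gamma_\mu(t))$.

2) The function $\Gamma_\mu$ is increasing and smaller than $1-q$. This gives the first two assertions. The last one holds because $\Gamma_\mu(0)=0$ and $\Gamma'_\mu(r)$ is jointly continuous in $(\mu,r)$, while $\Gamma_\mu'(0)$ is the left side of \eqref{eq:plefka}.

3) Use $\On(Q_l)-\On(q)=-E_l/2$, the formula for $\frac d{dt}\E\ent(Y_t)$, and \eqref{eq:Psi}.
\end{proof}

\section{Preliminaries}\label{sec:prel}
\subsection{Regularity and concentration}
Call $H$ \emph{regular} if on $\{\|x\|\le2\}$ the quantities $|H|/N$, $\|\nabla H\|$, $\|\nabla^2H\|_{\rm op}$ and the Lipschitz constant of $\nabla^2H$ are at most $C$. By the usual net bound on injective norms of Gaussian tensors, this has probability at least $1-e^{-N}$ for a suitable $C=C(\xi)$. For regular $H$ the function $\HT/N$ has a modulus of continuity that does not depend on $N$.

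A Hamiltonian $\Delta$ of the form \eqref{eq:H} has \emph{size} $R$ if the Euclidean norm of its coefficients is $R\sqrt N$. The four quantities above are then at most $CR$.

\begin{lem}\label{lem:conc}
Let the coefficients of $H$ have a log-concave density with respect to the standard Gaussian measure. Let $\sigma$ consist of at most $2N$ independent signs, independent of $H$. Use the metric $\operatorname{size}(H-H')+\frac1N\#\{i:\sigma_i\ne\sigma_i'\}$. For every $\kappa>0$ there is $c>0$ such that, for large $N$, the $\kappa$-neighbourhood of any set of probability at least $e^{-cN}$ has probability at least $1-e^{-cN}$.
\end{lem}

\begin{proof}
On each factor, $1$-Lipschitz functions are sub-Gaussian with variance proxy $C/N$ \cite{Led01}. By conditioning, the same holds on the product. Apply this to the distance from the set.
\end{proof}

\subsection{The Parisi functional and the generalized TAP energy}
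The following facts are from \cite{AC15,AC15b,Che17,JT17}. We have $|\partial_x\Phi_\zeta|\le1$ and $0<\partial_x^2\Phi_\zeta\le1$. The process $M$ in \eqref{eq:sde} is a martingale. The function $\E M_s^2$ is jointly continuous in $(\zeta,s)$, and has the continuous $s$-derivative $\xi''(s)\E\,\partial_x^2\Phi_\zeta(s,X_s)^2$. The derivative of $\cP$ at $\zeta$ in the direction $\zeta'-\zeta$ is
\begin{equation}\label{eq:dP}
\frac12\int_0^1\xi''(s)(\zeta'(s)-\zeta(s))(\E M_s^2-s)\,ds .
\end{equation}
A distribution function is $\zeta_P$ if and only if its measure is supported on the maximizers of $t\mapsto\int_0^t\xi''(s)(\E M_s^2-s)ds$.

For $s\ge q_P$ we have $M_s=\tanh X_s$. Fix $q\ge q_P$ with $\E M_q^2=q$ and let $\mu=\Law(M_q)$. By the proof of Lemma \ref{lem:rec} 1), $M_{q+r}$ has the law of $Y_{\xi_q'(r)}$, so $q+\Gamma_\mu(r)=\E M^2_{q+r}$. With $\mu_P=\Law(M_{q_P})$ it follows that
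\begin{equation}\label{eq:muP}
\Psi_{\mu_P}\le0,\qquad\mu_*\in D,
\end{equation}
and that for $\mu=\mu_P$
\begin{equation}\label{eq:muP2}
r_\infty=q_*-q_P,\qquad\nu_l\to\mu_*,\qquad\Psi_{\mu_P}(r_\infty)=-I_* .
\end{equation}

Let $\Lambda_\zeta(q,a)=\inf_x\{\Phi_\zeta(q,x)-ax\}$, which is continuous on $[0,1]\times[-1,1]$. Put
\[
F_\zeta(m)=H(m)+\sum_i\Lambda_\zeta(q_m,m_i)-\frac N2\int_{q_m}^1s\xi''(s)\zeta(s)ds,\qquad F(m)=\inf_\zeta F_\zeta(m).
\]
If $\zeta=1$ on $[q_m,1]$, then $F_\zeta(m)=\HT(m)$. Let $\Band_n(m,\alpha)$ be the set of $n$-tuples of configurations with $|\ip{\sigma^i}m-q_m|<\alpha$ for all $i$ and $|\ip{\sigma^i}{\sigma^j}-q_m|<\alpha$ for $i\ne j$. We use Theorems 1 and 2 of \cite{CPS23}; see \cite{CPS21} for the present form of $F$. The first says that for $\eta>0$, if $\alpha$ is small enough and $n$ is large enough, then with high probability
\begin{equation}\label{eq:cps1}
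\Big|\frac1n\log\sum_{\Band_n(m,\alpha)}e^{\sum_jH(\sigma^j)}-F(m)\Big|\le\eta N\quad\text{for all }m\in[-1,1]^N.
\end{equation}
The second says that
\begin{equation}\label{eq:cps2}
\frac1N\max_{q_m=q_P}F(m)\to f\quad\text{in probability.}
\end{equation}
The next lemma is a quantitative form of the criterion in \cite{CPS23} for $F=\HT$.

\begin{lem}\label{lem:RS}
For all $m$ we have $\HT(m)-N\max_{[0,1-q_m]}\Psi_{\mu_m}\le F(m)\le\HT(m)$.
\end{lem}

\begin{proof}
By continuity we may take $m\in(-1,1)^N$. Let $q=q_m$. By \cite{AC15}, $\Phi_\zeta(q,x)$ is the supremum over adapted $|u|\le1$ of
\[
\E\Big[\log2\cosh\Big(x+\int_q^1\xi''\zeta u\,ds+\int_q^1\sqrt{\xi''}\,dB\Big)-\frac12\int_q^1\xi''\zeta u^2ds\Big].
\]
Let $u$ be the optimal control for $\zeta\equiv1$ and $x=\ath a$. It is a martingale started at $a$, and $u_{q+r}$ has the law of $Y_{\xi'_q(r)}$ given $a$. Since $\log2\cosh z\ge zu_1+\ent(u_1)$,
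\[
\Phi_\zeta(q,x)-ax\ge\E\Big[\ent(u_1)+u_1\int_q^1\sqrt{\xi''}\,dB\Big]+\frac12\int_q^1\xi''\zeta\,\E u_s^2\,ds,
\]
with equality for $\zeta\equiv1$ and $x=\ath a$. Summing over $a=m_i$ gives
\[
F_\zeta(m)\ge\HT(m)-N\int_q^1(1-\zeta(s))\Psi_{\mu_m}'(s-q)\,ds=\HT(m)-N\int_{(q,1]}\Psi_{\mu_m}(s-q)\,d\zeta(s).\qedhere
\]
\end{proof}

\subsection{Guerra's bound}
We use the interpolation bound of \cite{Gue03} in two forms. Let $g$ be a standard Gaussian vector and $0\le r\le Q\le1$. Uniformly over finite families $S$ of vectors with $\|x\|^2=Q$ and over functions $V$ on $S$,
\begin{equation}\label{eq:G1}
\E\log\sum_{x\in S}e^{H(x)+V(x)}\le\E\log\sum_{x\in S}e^{\sqrt{\xi'(r)}N\ip gx+V(x)}+\frac N2\big(\xi(Q)-\xi(r)-(Q-r)\xi'(r)\big)+o(N).
\end{equation}
For continuous $v:[-1,1]\to\R$, let $\Phi^v$ solve the equation in \eqref{eq:pde} on $[0,q]$ with $\Phi^v(q,x)=\max_a\{ax+v(a)\}$. Then
\begin{equation}\label{eq:G2}
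\E\max_{m\in[-1,1]^N,\ q_m=q}\Big\{H(m)+\sum_iv(m_i)\Big\}\le N\Phi^v(0,0)-\frac N2\int_0^qs\xi''(s)\zeta(s)ds+o(N).
\end{equation}
Both hold for all mixtures. The error term of the interpolation has the right sign on non-negative overlaps. Talagrand's positivity principle removes the negative overlaps, uniformly in the reference measure. See \cite[Sections 3.3--3.4]{Pan13}, where the argument uses only that the self-overlap is constant. The bound \eqref{eq:G1} is the replica symmetric case. For \eqref{eq:G2} one applies the general bound on a net of exponential size, at inverse temperature $L$ and with parameter $\zeta/L$, and lets $L\to\infty$. Bounds of this form are used in \cite{CP18,CPS23}.

\subsection{State evolution}
Let $\omega\in(\R^3)^N$ be independent of $H$, with empirical law converging in Wasserstein-$2$ distance to the law of a random vector $\bar\omega$. Given Lipschitz functions $\phi_l$ with values in $[-1,1]$, define
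\begin{equation}\label{eq:SE}
u^l=\phi_l(\omega,w^1,\dots,w^{l-1}),\qquad w^l=\nabla H(u^l)-\sum_{j<l}\xi''(\E\bar u^l\bar u^j)\,\E[\partial_{w^j}\phi_l]\,u^j .
\end{equation}
Here $\bar u^l=\phi_l(\bar\omega,\bar w^1,\dots,\bar w^{l-1})$, and the $\bar w^l$ are centred, jointly Gaussian and independent of $\bar\omega$, with $\E\bar w^l\bar w^j=\xi'(\E\bar u^l\bar u^j)$. Then the empirical law of $(\omega,w^1,\dots,w^l)$ converges in probability, in Wasserstein-$2$ distance, to the law of $(\bar\omega,\bar w^1,\dots,\bar w^l)$ \cite[Proposition 3.1]{AMS21}. That reference has scalar $\omega_i$. Finitely many values can be encoded in a scalar, and the stated form follows by approximation.

\section{The TAP iteration in the band of a solution}\label{sec:band}
In this section we fix a law $\mu$ with $q=q_\mu<1$ and $\Psi_\mu\le0$. We also fix $k\ge1$ and $r\in[0,1-q]$, and put $\bar\Psi=\max_{[r,1-q]}\Psi_\mu$. Constants $C$ may depend on $\xi$, $\mu$ and $k$.

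\begin{prop}\label{prop:band}
For every $\eta>0$ there is $\ep\in(0,\eta]$ such that the following holds with high probability. For every $\ep$-solution $m$ with $d(\mu_m,\mu)\le\ep$, and every vector $e$ with $\|e\|\le1$, there is a set $\cG_m\subset\{-1,1\}^N$ with
\begin{equation}\label{eq:weight}
Z(\cG_m)\ge e^{\HT(m)-\eta N}
\end{equation}
such that every $\sigma\in\cG_m$ has the following properties.
\begin{enumerate}[(a)]
\item For $0\le j\le l\le k$, each of
\[
d(\mu_{m^l},\nu_l),\qquad|\ip{m^l}{m^j}-Q_l|,\qquad|\ip{m^l}m-q|,\qquad\big|\tfrac1N(H(m^k)-H(m))-E_k\big|
\]
is at most $\eta$.
\item $|\ip{\sigma-m}e|\le\eta$.
\item $Z(\{\tau\in\cG_m:\ip\tau\sigma\ge q+r\})\le e^{\HT(m)+N(\bar\Psi+\eta)}$.
\end{enumerate}
\end{prop}

If $H$ is regular, every $1$-solution has $\|\ath m\|\le C$. So by lower semicontinuity the statement is empty for small $\ep$ unless $\int\ath^2d\mu<\infty$, which we now assume.

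Fix deterministic vectors $a=\tanh y\in\R^N$ with $q_a=q$, such that the empirical law of $y$ converges in Wasserstein-$2$ distance to the image of $\mu$ under $\ath$. We first study the band around $a$. Write $\Band_n(\alpha)=\Band_n(a,\alpha)$ and
\[
p(\sigma)=\prod_i\frac{1+a_i\sigma_i}2,\qquad K(\sigma)=H(\sigma)-H(a)-N\ip{\nabla H(a)}{\sigma-a},\qquad W(\sigma)=p(\sigma)e^{K(\sigma)}.
\]
The $W$-weight of a tuple is the product of the weights of its members. Since $\log p(\sigma)=-\Ent(a)+N\ip y{\sigma-a}$,
\begin{equation}\label{eq:W}
\log W(\sigma)=H(\sigma)-H(a)-\Ent(a)+N\ip{y-\nabla H(a)}{\sigma-a}.
\end{equation}

\begin{lem}\label{lem:tuples}
For all $n,\alpha$ and $\kappa>0$, with high probability $W(\Band_n(\alpha))\ge e^{N(n\On(q)-\kappa)}$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:RS}, $F(a)=\HT(a)+o(N)$. The average $\bar\sigma$ of a tuple in $\Band_{n'}(\alpha')$ satisfies $\|\bar\sigma-a\|^2\le4/n'+3\alpha'$. Take $\alpha'\le\alpha$ small, and let $n'$ be a large multiple of $n$. Then \eqref{eq:cps1} and \eqref{eq:W} give $\frac1{n'N}\log W(\Band_{n'}(\alpha'))\ge\On(q)-\kappa/n$. Finally, $W(\Band_{n'}(\alpha'))\le W(\Band_n(\alpha))^{n'/n}$.
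\end{proof}

Tilting the law of $H$ by $e^{K(\sigma)}$ adds to $H$ the function
\[
T_\sigma(x)=\E H(x)K(\sigma)=N\big(\xi(\ip x\sigma)-\xi(\ip xa)-\xi'(\ip xa)\ip x{\sigma-a}\big).
\]
Its gradient is
\begin{equation}\label{eq:gradT}
\nabla T_\sigma(x)=\big(\xi'(\ip x\sigma)-\xi'(\ip xa)\big)\sigma-\xi''(\ip xa)\ip x{\sigma-a}a .
\end{equation}
For $x,x'\perp a$ we get $\E K(a+x)K(a+x')=N\xi_q(\ip x{x'})$. For $\sigma,\tau\in\Band_1(\alpha)$ we get
\begin{equation}\label{eq:covK}
\E K(\sigma)K(\tau)=N\xi_q(\ip\sigma\tau-q)+O(\alpha N).
\end{equation}
Note that $\xi_q(1-q)=2\On(q)$.

The \emph{recentred iteration} $x^l=x^l(\sigma)$ of a Hamiltonian $H$ is defined by $x^{-1}=0$, $x^0=\sigma$ and
\begin{equation}\label{eq:recentred}
x^{l+1}=\tanh\big(y+\nabla H(x^l)-\nabla H(a)+b(q)a-b(Q_l)x^{l-1}\big).
\end{equation}
Call $\sigma$ \emph{$\kappa$-good} for $H$ if (a) holds with $a,x^l,\kappa$ in place of $m,m^l,\eta$. Call a pair $(\sigma,\sigma')$ $\kappa$-good if both members are, and if $|\ip{x^l(\sigma)-a}{x^l(\sigma')-a}|\le\kappa$ for $0\le l\le k$.

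\begin{lem}\label{lem:planted}
Let $\sigma,\sigma'\sim p$ and $H$ be independent. For every $\kappa>0$ there is $c>0$ such that, for large $N$, the pair $(\sigma,\sigma')$ is $\kappa$-good for $\hat H=H+T_\sigma+T_{\sigma'}$ with probability at least $1-e^{-cN}$.
\end{lem}

\begin{proof}
Use \eqref{eq:SE} with $\omega=(y,\sigma,\sigma')$. The first vector is $a$, with $w^a=\nabla H(a)$. It is followed by
\[
u^0=\sigma,\qquad u^{l+1}=\tanh(y+t_l\sigma+w^l-w^a),
\]
and then by the same sequence for $\sigma'$.

We claim that $\E\bar u^l\bar a=q$ and $\E\bar u^l\bar u^j=Q_l$ for $j\le l$. This is clear for $l=0$. Suppose that it holds up to $l$. Then the variables $\bar w^j-\bar w^a$, $j\le l$, have the covariance of $B_{t_j}$, $j\le l$. So the $\bar u^{j+1}$ are jointly distributed as the $Y_{t_j}$, and the claim for $l+1$ follows from Lemma \ref{lem:rec} 1).

In particular $\E[\bar u^l\mid\bar a]=\bar a$. The same induction shows that the two sequences are independent given $\bar a$. Indeed, their mixed second moments equal $q$, so their Gaussian parts are uncorrelated.

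The correction terms in \eqref{eq:SE} are now explicit:
\[
\nabla H(u^l)=w^l+(1-Q_l)\big(\xi''(Q_l)u^{l-1}-\xi''(q)a\big).
\]
By \eqref{eq:gradT}, $\nabla T_\sigma(u^l)=t_l\sigma-\xi''(q)r_la+o(1)$ in norm. The vectors $\nabla T_{\sigma'}(u^l)$, $\nabla T_\sigma(a)$ and $\nabla T_{\sigma'}(a)$ are $o(1)$. Since $1-Q_l+r_l=1-q$, we obtain
\[
\nabla\hat H(u^l)-\nabla\hat H(a)+b(q)a-b(Q_l)u^{l-1}=t_l\sigma+w^l-w^a+o(1).
\]
Thus $u^l$ solves \eqref{eq:recentred} for $\hat H$ up to $o(1)$. By regularity, $\|x^l-u^l\|\to0$ in probability.

For the energy let $v=u^k-a$, and append the vector $a+\lambda v$ to the scheme, where $\lambda\in[0,1]$. Gaussian integration by parts gives
\[
\ip{\nabla H(a+\lambda v)}v\to(1-Q_k)\big(\xi_q'(\lambda r_k)+\lambda r_k\xi_q''(\lambda r_k)\big).
\]
Integrating over $\lambda$ gives $\frac1N(H(u^k)-H(a))\to(1-Q_k)t_k$. The function $T_\sigma$ contributes $\xi_q(r_k)$ and $T_{\sigma'}$ contributes nothing. The total is $E_k$.

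Hence with high probability $H$ is regular and the pair is $\kappa/2$-good. At a regular $H$, small changes of $(H,\sigma,\sigma')$ in the metric of Lemma \ref{lem:conc} change all the quantities involved by a small amount, uniformly in $N$. That lemma gives the exponential bound.
\end{proof}

Call $\sigma$ \emph{$(\kappa,\alpha)$-light} for $H$ if
\[
W(\{\tau\in\Band_1(\alpha):\ip\tau\sigma\ge q+r\})\le e^{N(\On(q)+\bar\Psi+\kappa)}.
\]

\begin{lem}\label{lem:light}
Let $\sigma\sim p$ and $H$ be independent. For every $\kappa>0$ there are $\alpha,c>0$ such that, for large $N$, $\sigma$ is $(\kappa,\alpha)$-light for $H+T_\sigma$ with probability at least $1-e^{-cN}$.
\end{lem}

\begin{proof}
We may assume that $\sigma\in\Band_1(\alpha)$. Split the sum into at most $1+1/\alpha$ slices on which $\ip\tau\sigma=q+\rho+O(\alpha)$, with $\rho\in[r,1-q]$. Fix a slice and let $t=\xi_q'(\rho)$. By \eqref{eq:covK}, the shift adds $N\xi_q(\rho)+O(\alpha N)$ to $K(\tau)$.

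Each $\tau-a$ is within $C\alpha$ of a vector $x\perp a$ with $\|x\|^2=1-q$. On such vectors $K(a+x)$ is a Hamiltonian with mixture $\xi_q$. Apply \eqref{eq:G1} to it, with $Q=1-q$ and with $\rho$ in place of $r$. Then insert the factor $e^{Nt(\ip\tau\sigma-q-\rho)}=e^{O(\alpha N)}$ and extend the sum to all $\tau$. Given $\sigma$, the expected logarithm of the weight of the slice, divided by $N$, is at most
\begin{multline*}
\xi_q(\rho)+\On(q)-\tfrac12\xi_q(\rho)-\tfrac t2(1-q-\rho)-t(q+\rho)\\
+\frac1N\sum_i\E_g\log\sum_{\tau=\pm1}\frac{1+a_i\tau}2e^{(t\sigma_i+\sqrt tg_i)\tau}+C\alpha+o(1).
\end{multline*}
The terms of the sum over $i$ are bounded and independent. By \eqref{eq:logmgf} and \eqref{eq:Psi}, the mean of the whole expression is $\On(q)+\Psi_\mu(\rho)+C\alpha+o(1)$. Hoeffding's inequality in $\sigma$ and Gaussian concentration in $H$ finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:band}]
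Let $\kappa\in(0,1)$ be small, depending on $\eta$. Choose $R\ge1$ with $R^2/2\ge1+\log(3/\kappa)$, and then $n\ge1/\kappa$ large. Let $c$ and $\alpha$ be such that Lemma \ref{lem:planted} holds with tolerance $1/n$ and Lemma \ref{lem:light} holds with tolerance $\kappa$. Lightness is preserved when $\alpha$ decreases. We can therefore take $\alpha$ as small as we like, keeping $c$ and $n$ fixed.

\emph{Step 1: a typical Hamiltonian.} Call a tuple in $\Band_n(\alpha)$ \emph{good} if all its pairs are $\frac1n$-good and all its members are $(\kappa,\alpha)$-light. By Gaussian tilting, \eqref{eq:covK} and the last two lemmas,
\begin{align*}
\E W(\Band_1(\alpha))&\le e^{N(\On(q)+C\alpha)},\\
\E W(\{\sigma\in\Band_1(\alpha)\text{ not light}\})&\le e^{N(\On(q)+C\alpha-c)},\\
\E W(\{(\sigma,\sigma')\in\Band_2(\alpha)\text{ not }\tfrac1n\text{-good}\})&\le e^{N(2\On(q)+C\alpha-c)}.
\end{align*}
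Take $\alpha$ small and use Markov's inequality. With high probability, the tuples that are not good have weight at most $e^{N(n\On(q)-c/2)}$. Together with Lemma \ref{lem:tuples} this shows that, with high probability,
\begin{equation}\label{eq:J}
W(\text{good tuples})\ge e^{N(n\On(q)-\kappa)},\qquad W(\Band_1(\alpha))\le e^{N(\On(q)+\kappa/n)}.
\end{equation}

\emph{Step 2: all centres at once.} By Gaussian isoperimetry, with probability at least $1-e^{-R^2N/2}$ we can write
\begin{equation}\label{eq:decomp}
H=H'+\Delta,\qquad\text{where $H'$ satisfies \eqref{eq:J} and $\Delta$ has size at most $R$.}
\end{equation}
The same holds for every vector obtained from $a$ by permuting its coordinates. These vectors contain a $\kappa$-net of themselves with at most $(3/\kappa)^N$ points. So with high probability $H$ is regular and has a decomposition \eqref{eq:decomp} for each point of the net.

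Let $m$ and $e$ be as in the statement, with $\ep\le\kappa^2/4$. For large $N$, some point of the net is within $2\kappa$ of $m$. We again call it $a$. From here on $W$, $x^l$, goodness and lightness refer to the corresponding $H'$.

\emph{Step 3: the perturbation $\Delta$ cannot affect all members of a tuple.} Consider the maps $v\mapsto\frac1N(\Delta(a+v)-\Delta(a))$ and $v\mapsto\nabla\Delta(a+v)-\nabla\Delta(a)$. Each is a finite sum $\sum_{i\ge1}L_i(v^{\otimes i})$. With respect to $\ip\cdot\cdot$, the linear maps $L_i$ have Hilbert--Schmidt norm at most $CR$.

Take a good tuple, fix $l\le k$, and put $v_j=x^l(\sigma^j)-a$. These vectors have norm at most $2$ and pairwise inner products at most $1/n$ in absolute value. So the Gram matrix of the $v_j^{\otimes i}$ has norm at most $C$, and
\[
\sum_{j=1}^n\|L_i(v_j^{\otimes i})\|^2\le CR^2 .
\]
The same bound applies to the inner products of $\sigma^j-a$ with $e$ and with $y-\nabla H'(a)$, since these vectors have norm at most $CR$. If $n$ was chosen large enough, every good tuple therefore has a member $\sigma$ for which
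\begin{equation}\label{eq:fine}
\tfrac1N|\Delta(x^l)-\Delta(a)|,\quad\|\nabla\Delta(x^l)-\nabla\Delta(a)\|,\quad|\ip{\sigma-a}e|,\quad|\ip{\sigma-a}{y-\nabla H'(a)}|
\end{equation}
are at most $\kappa$ for all $l\le k$.

Let $\cG_m$ be the set of all $\sigma\in\Band_1(\alpha)$ that are $\kappa$-good, are light, and satisfy these bounds. Then $W(\text{good tuples})\le nW(\cG_m)W(\Band_1(\alpha))^{n-1}$. By \eqref{eq:J}, $W(\cG_m)\ge e^{N(\On(q)-3\kappa)}$. By \eqref{eq:W} for $H'$ and by \eqref{eq:fine},
\[
|H(\sigma)-\log W(\sigma)-H(a)-\Ent(a)|\le2\kappa N\qquad\text{for }\sigma\in\cG_m .
\]
Since $\|m-a\|\le2\kappa$, this gives \eqref{eq:weight} and (c) if $\kappa$ is small. Property (b) follows from \eqref{eq:fine}.

\emph{Step 4: comparison of the two iterations.} For $\sigma\in\cG_m$ let
\[
z=\nabla H(x^l)-\nabla H(m)+b(q_m)m-b(Q_l)x^{l-1}.
\]
By \eqref{eq:fine} and regularity, $\|z\|\le C$ and $\|x^{l+1}-\tanh(\ath a+z)\|\le C\kappa$. The derivative of $u\mapsto\tanh(\ath u+z_i)$ is at most $e^{2|z_i|}$. So replacing $a$ by $m$ costs at most $2\kappa e^{2L}+C/L$ for any $L>0$, and this can be made to tend to zero with $\kappa$. By \eqref{eq:grad},
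\[
\tanh(\ath m+z)=\tanh\big(\nabla H(x^l)-b(Q_l)x^{l-1}-\nabla\HT(m)\big).
\]
Moreover $|q_{x^l}-Q_l|\le\kappa$ and $\|\nabla\HT(m)\|\le\ep$. Hence $x^l$ solves \eqref{eq:iter} up to an error that tends to zero with $\kappa$. The recursion \eqref{eq:iter} is Lipschitz, so $\max_{l\le k}\|m^l-x^l\|$ also tends to zero with $\kappa$. This proves (a).
\end{proof}

\section{Absence of over-counting}\label{sec:upper}
\begin{prop}\label{prop:upper}
For all $U\in\R$ and $\mu\in D$ we have $U+\IT(U,\mu)\le f$.
\end{prop}

\begin{proof}
By Lemma \ref{lem:rec} 2), Proposition \ref{prop:band} applies to $\mu$, and $r_k\to0$. Property (a) gives
\begin{equation}\label{eq:return}
\|m^l(\sigma)-m\|^2\le r_l+5\eta\qquad\text{for }\sigma\in\cG_m,\ l\le k .
\end{equation}
Given $\delta$, take $k$ large and $\eta$ small so that $r_k+5\eta<\delta^2/4$. The map $\sigma\mapsto m^k(\sigma)$ does not depend on $m$. Therefore
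\begin{equation}\label{eq:disjoint}
\cG_m\cap\cG_{m'}=\emptyset\qquad\text{whenever }\|m-m'\|\ge\delta .
\end{equation}
By \eqref{eq:weight}, with high probability $\mathcal N_N(U,\mu;\ep,\delta)\,e^{N(U-2\eta)}\le Z_N$. Let $\eta\downarrow0$ and then $\delta\downarrow0$.
\end{proof}

\section{A solution of maximal TAP energy}\label{sec:top}
For convex $\xi$, $\zeta=\zeta_P$ and $h=0$, a statement close to the following one is \cite[Corollary 6]{Pei26}.

\begin{lem}\label{lem:law}
Fix $\zeta$ and $h$, and let $M$ be the corresponding process \eqref{eq:sde}. Put $F_{\zeta,h}(m)=F_\zeta(m)+h\sum_im_i$. For every $\kappa\in(0,1)$ there is $c>0$ such that, for large $N$, the following hold for all $m$ with probability at least $1-e^{-cN}$.
\begin{enumerate}[1)]
\item $F_{\zeta,h}(m)\le N(\cP(\zeta,h)+\kappa)$.
\item If $F_{\zeta,h}(m)\ge N(\cP(\zeta,h)-c)$, then $d(\mu_m,\Law(M_{q_m}))\le\kappa$, and hence $|q_m-\E M_{q_m}^2|\le2\kappa$.
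\end{enumerate}
\end{lem}

\begin{proof}
Fix $q$, a number $\lambda\in[0,1]$, and a smooth $1$-Lipschitz function $\varphi$ with $|\varphi|\le1$. Apply \eqref{eq:G2} with $v(a)=\Lambda_\zeta(q,a)+ha+\lambda\varphi(a)$. Since $\partial_x^2\Phi_\zeta\le1$, the function $\Lambda_\zeta(q,\cdot)$ is $1$-strongly concave. Thus
\[
\Phi^v(q,x-h)\le\Phi_\zeta(q,x)+\lambda\varphi(\partial_x\Phi_\zeta(q,x))+\lambda^2/2 .
\]
Let $\Phi_\zeta+u$ solve the equation in \eqref{eq:pde} on $[0,q]$, with the right side as terminal condition. Solutions are monotone in the terminal condition, so $\Phi^v(0,0)\le\Phi_\zeta(0,h)+u(0,h)$.

By It\^o's formula, $e^{u(s,X_s)}$ has drift $\frac12\xi''(1-\zeta)(\partial_xu)^2e^u\ge0$. Hence
\[
u(0,h)\le\log\E e^{\lambda\varphi(M_q)}+\lambda^2/2\le\lambda\E\varphi(M_q)+\lambda^2.
\]
We obtain
\[
\frac1N\E\max_{q_m=q}\Big\{F_{\zeta,h}(m)+\lambda\sum_i\varphi(m_i)\Big\}\le\cP(\zeta,h)+\lambda\E\varphi(M_q)+\lambda^2+o(1).
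\]
By Gaussian concentration the maximum exceeds this bound by a fixed amount only with exponentially small probability.

On the sphere $q_m=q$, the choice $\lambda=0$ gives 1). For 2), choose a finite family of functions $\varphi$ such that $d(\mu,\nu)>\kappa$ implies $\int\varphi\,d(\mu-\nu)\ge\kappa/2$ for one of them. With $\lambda=\kappa/4$, such a discrepancy costs $\kappa^2/16$. Finally, $F_{\zeta,h}/N$ and $\Law(M_q)$ are uniformly continuous, so it suffices to treat a fine finite grid of values $q$.
\end{proof}

\begin{lem}\label{lem:anc}
There is a random $m_N\in(-1,1)^N$ such that, in probability, $\|\nabla\HT(m_N)\|\to0$, $\frac1N\HT(m_N)\to f$ and $\mu_{m_N}\to\mu_P$.
\end{lem}

\begin{proof}
If $q_P=0$, take $m_N=0$. Otherwise let $\zeta^q$ equal $\zeta_P$ on $[0,q)$ and $1$ on $[q,1]$. Then $\HT=F_{\zeta^q}$ on $\{q_m\ge q\}$. Lemma \ref{lem:law} 1), used on a grid of values $q$, gives $\frac1N\HT(m)\le\cP(\zeta^{q_m},0)+o(1)$ uniformly in $m$.

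For $q\ge q_P$ we have $\cP(\zeta^q,0)=f$. For $q<q_P$, integrate \eqref{eq:dP} along the segment from $\zeta_P$ to $\zeta^q$. Since $\E M_{q_P}^2=q_P$, this gives $\cP(\zeta^q,0)=f+o(q_P-q)$. So for each $\ep>0$ there is $\theta>0$ such that
\[
\tfrac1N\HT(m)\le f+\tfrac\ep2|q_m-q_P|+o(1)\qquad\text{whenever }q_m\ge q_P-\theta.
\]
Let $m$ maximize $\frac1N\HT(m)-\ep|q_m-q_P|$ on this set. By \eqref{eq:cps2} and Lemma \ref{lem:RS}, the maximum is at least $f-o(1)$. Hence $q_m\to q_P$ and $\frac1N\HT(m)\to f$.

The entropy has infinite slope at $\pm1$, so $m\in(-1,1)^N$. Maximality then gives $\|\nabla\HT(m)\|\le2\ep$. Since $q_m\to q_P$, we have $F_{\zeta_P}(m)=\HT(m)+o(N)$, and Lemma \ref{lem:law} 2) gives $\mu_m\to\mu_P$. Now let $\ep\downarrow0$ slowly with $N$.
\end{proof}

\section{Solution of the variational problem}\label{sec:opt}
The solution $m_N$ need not be relevant. We obtain relevant solutions by running the iteration from its band.

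\begin{lem}\label{lem:count}
Let $\eta>0$, let $\delta$ be small enough, let $\ep>0$, and then let $k$ be large enough. For every $\eta'>0$, with high probability there is a set $\cG$ with $Z(\cG)\ge e^{-\eta'N}Z_N$ and the following properties.
\begin{enumerate}[1)]
\item For all $\sigma\in\cG$, the vector $m^k(\sigma)$ is an $\ep$-solution of type $(U_*,\mu_*)$.
\item If $\cG'\subset\cG$ and $Z(\cG')\ge Z(\cG)/2$, then $m^k(\cG')$ contains at least $e^{N(I_*-\eta)}$ points with pairwise distances at least $\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:muP} and Lemma \ref{lem:anc}, Proposition \ref{prop:band} applies with $\mu=\mu_P$ and $m=m_N$. Use it with a tolerance $\eta''$ that is chosen last, and let $\cG=\cG_{m_N}$. The bound on $Z(\cG)$ follows from \eqref{eq:weight}.

1) By \eqref{eq:grad} and \eqref{eq:iter},
\begin{equation}\label{eq:gradk}
\nabla\HT(m^k)=\nabla H(m^k)-\nabla H(m^{k-1})-b(q_{m^k})m^k+b(q_{m^{k-1}})m^{k-2}.
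\end{equation}
By property (a), $\|m^l-m^{l-1}\|^2\le r_{l-1}-r_l+4\eta''$. So the gradient is small for large $k$. The law and the energy are given by (a), Lemma \ref{lem:rec} 3) and \eqref{eq:muP2}.

2) If $q_*=q_P$ there is nothing to prove. Otherwise take $r=r_\infty-4\delta>0$ in the proposition. The function $\Psi_{\mu_P}$ decreases beyond $r_\infty$, so $\bar\Psi\le-I_*+\eta/2$ for small $\delta$.

Take a maximal $\delta$-separated subset of $m^k(\cG')$, and split $\cG'$ into cells according to the point of this subset nearest to $m^k(\sigma)$. Consider a cell with centre $z$, and let $\bar\sigma$ be its barycentre under the weights $e^{H(\sigma)}$. By (a), $\ip{\bar\sigma}z\ge Q_k-\eta''-\delta$ and $\|z\|^2\le Q_k+\eta''$. Since $Q_k\ge q_*$,
\[
\|\bar\sigma\|^2\ge2\ip{\bar\sigma}z-\|z\|^2\ge q_*-3\delta .
\]
So some $\sigma$ in the cell has $\ip\sigma{\bar\sigma}\ge q_*-3\delta$. Overlaps are at most one. Hence at least a fraction $\delta$ of the weight of the cell has overlap at least $q_*-4\delta$ with $\sigma$.

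By (c), the cell has weight at most $\delta^{-1}e^{\HT(m_N)+N(\bar\Psi+\eta'')}$. Comparing with \eqref{eq:weight} bounds the number of cells from below.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vp}]
Lemma \ref{lem:count} gives $\IT(U_*,\mu_*)\ge I_*$, even with $\liminf$ in \eqref{eq:I}. By \eqref{eq:muP}, $\mu_*\in D$. Since $U_*+I_*=f$, Proposition \ref{prop:upper} completes the proof. It also shows that $\IT(U_*,\mu_*)=I_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gibbs}]
Let $H^\sigma(x)=H(\sigma_1x_1,\dots,\sigma_Nx_N)$, and let $\mathbf 1=(1,\dots,1)$. For a fixed configuration this transformation preserves the law of $H$ and the value of $Z_N$. So a Gibbs sample $\sigma$ is uniform and independent of $H^\sigma$, and $H^\sigma$ has density $2^Ne^{H(\mathbf 1)}/Z_N$ with respect to the law of $H$. This density is log-concave, because $\log Z_N$ is convex in the coefficients. Thus Lemma \ref{lem:conc} applies to $(H^\sigma,\sigma)$. Note that $m^k(\sigma)$ is the coordinatewise product of $\sigma$ with the iterate of $H^\sigma$ started from $\mathbf 1$.

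(a) Consider the event that $H$ is regular and that $m^k(\sigma)$ is an $\ep/2$-solution of type $(U_*,\mu_*)$. By Lemma \ref{lem:count} it has probability $e^{-o(N)}$. By regularity and \eqref{eq:gradk}, on a small neighbourhood of this event $m^k(\sigma)$ is still an $\ep$-solution of that type. Apply Lemma \ref{lem:conc}.

(b) Choose $\ep$ such that $\mathcal N_N(U_*,\mu_*;\ep,\delta/2)\le e^{N(I_*+\eta/2)}$ with high probability, and take $k$ large. The configurations that satisfy (a) split into at most this many cells, each contained in $\mathcal C_\delta(\sigma)$ for all its members $\sigma$. The cells of weight below $e^{N(U_*-\eta)}$ have total weight at most $e^{N(f-\eta/2)}$. This gives the lower bound.

For the upper bound, suppose that along a subsequence $Z(\mathcal C_\delta(\sigma))\ge e^{N(U_*+\eta)}$ with probability bounded away from zero. This quantity depends only on $H^\sigma$. A perturbation of size $\kappa$ of a regular Hamiltonian moves every $m^k(\tau)$ by at most $C\kappa$, and every energy by at most $C\kappa N$. So by Lemma \ref{lem:conc} and Markov's inequality there is $c>0$ such that, with high probability,
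\[
Z(\mathcal C_{2\delta}(\sigma))\ge e^{N(U_*+\eta/2)}
\]
for all $\sigma$ outside a set of weight $e^{-cN}Z_N$.

Use Lemma \ref{lem:count} with $\eta/4$, $5\delta$ and $\eta'=c/2$, and remove the exceptional set from $\cG$. We obtain $e^{N(I_*-\eta/4)}$ configurations whose sets $\mathcal C_{2\delta}$ are disjoint and satisfy the last bound. Then $Z_N\ge e^{N(f+\eta/4)}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:max}]
We have $I_*\ge0$ by \eqref{eq:muP} and \eqref{eq:muP2}, so only uniqueness remains. Let $(U,\mu)$ be a maximizer, let $r_l$ be the sequence \eqref{eq:rl} of $\mu$, and let $\theta>0$. Fix $l$ so large that $r_l\le\theta^2$ and that Theorem \ref{thm:gibbs}(a) applies to $m^l$ with tolerance $\theta$. For some $c>0$, with high probability $m^l(\sigma)$ is then a $\theta$-solution of type $(U_*,\mu_*)$ for all $\sigma$ outside a set of weight $e^{N(f-c)}$.

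Choose $\delta$ such that the limit over $\ep$ in \eqref{eq:I} exceeds $f-U-c/4$. Then choose $k\ge l$, $\eta\le\min(c/8,\theta^2/5)$ and $\ep$ as in the proof of Proposition \ref{prop:upper}. Along a subsequence, with probability bounded away from zero, the disjoint sets $\cG_m$ of solutions of type $(U,\mu)$ have total weight at least $e^{N(f-c/2)}$. So one of them contains a configuration outside the exceptional set.

By \eqref{eq:return}, an $\ep$-solution of type $(U,\mu)$ lies within $2\theta$ of a $\theta$-solution of type $(U_*,\mu_*)$. Letting $\theta\downarrow0$ gives $(U,\mu)=(U_*,\mu_*)$.
\end{proof}

\section{Exact solutions}\label{sec:exact}
\subsection{The number of solutions in a small ball}
Fix $q_0>0$. Constants may depend on $\xi$ and $q_0$. We use the coordinates $y=\ath m$, and balls $B(y,\delta)$ refer to $\|\cdot\|$. Put
\[
\cF(y)=(\nabla\HT)(\tanh y),\qquad\mathcal S_\ep=\{y:\|\cF(y)\|\le\ep,\ q_m\ge q_0\}.
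\]
For regular $H$ and $y,y'\in\mathcal S_\ep$, formula \eqref{eq:grad} gives
\begin{equation}\label{eq:my}
\|m-m'\|\le\|y-y'\|\le C\|m-m'\|+2\ep .
\end{equation}
The Jacobian of $\cF$ at $y$ is $A=LG-I$, where
\[
G=\operatorname{diag}(1-m_i^2),\qquad L=\nabla^2H(m)-b(q_m)I-\tfrac2Nb'(q_m)mm^{\mathsf T}.
\]
Let $\|z\|\le\delta$ and $S=\{i:|z_i|>\delta^{1/2}\}$, so that $|S|\le\delta N$. Expanding $\tanh$ on the coordinates outside $S$ gives
\begin{equation}\label{eq:lin}
\operatorname{dist}\big(\cF(y+z)-\cF(y)-Az,\ L\R^S\big)\le C\delta^{3/2}.
\end{equation}
Similarly, if $\|m-m'\|\le\delta$, then the two Jacobians differ by a matrix of norm at most $C\delta^{1/2}$ plus a matrix of rank at most $\delta N$.

\begin{lem}\label{lem:sing}
For each small $\theta>0$, with high probability, for all $m$ with $q_m\ge q_0$ the matrix $A$ has at most $C\theta N$ singular values below $\theta$.
\end{lem}

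\begin{proof}
By the last remark it suffices to prove this, with $C\theta$ in place of $\theta$, on a $\theta^2$-net of exponential size. Suppose that $\|Ax\|\le C\theta\|x\|$ on some subspace. Then $w=Gx$ satisfies $\|x\|\le2\|Lw\|\le C\|w\|$, and so $\|(L-G^{-1})w\|\le C\theta\|w\|$. It is therefore enough to count the eigenvalues of $L-G^{-1}$ in $[-C\theta,C\theta]$.

For fixed $m$, and up to a matrix of rank at most three, $L-G^{-1}$ is a deterministic matrix plus $\sqrt{\xi''(q_m)}$ times a GOE matrix with off-diagonal variance $1/N$. By the Wegner estimate of \cite{APSSS17}, such a sum has on average at most $CN|\mathcal I|$ eigenvalues in any interval $\mathcal I$. Bound the indicator of the interval by a Lipschitz function. Gaussian concentration shows that the count exceeds $C\theta N$ with probability at most $e^{-c(\theta)N^2}$. A union bound concludes.
\end{proof}

\begin{lem}\label{lem:cover}
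Let $\delta$ be small, $\rho=2^{-j}\delta$ and $\ep\le\rho^{4/3}$. With high probability, for every $y\in\mathcal S_\ep$ the set $\mathcal S_\ep\cap B(y,\delta)$ is covered by $\exp(C\delta^{1/6}N)$ balls of radius $\rho$ with centres in $\mathcal S_\ep$.
\end{lem}

\begin{proof}
It suffices to treat $j=1$, since the exponents at successive scales form a geometric series. Let $\theta=\delta^{1/6}$ and $y+z\in\mathcal S_\ep\cap B(y,\delta)$. By \eqref{eq:lin}, $Az$ is within $C\delta^{4/3}$ of $L\R^S$. Invert $A$ on the singular directions with singular value at least $\theta$. By Lemma \ref{lem:sing}, $z$ is within $C\delta^{7/6}\le\delta/8$ of a subspace of dimension at most $C\theta N$, which depends only on $y$ and $S$.

For each $S$ these points are covered by $e^{C\theta N}$ balls of radius $\delta/4$. There are at most $e^{\theta N}$ sets $S$. Moving the centres into $\mathcal S_\ep$ doubles the radius.
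\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}(a)]
Local maxima lie in the open cube, so $I_{\max}\le I_{\rm crit}$. Let first $\mu=\delta_0$ and $\xi''(0)\ne1$. With high probability, on $\{\|m\|\le\kappa\}$,
\[
\nabla^2\HT(m)\le\big(2\sqrt{\xi''(0)}-1-\xi''(0)+C\kappa+o(1)\big)I.
\]
This is negative definite for small $\kappa$. So $m=0$ is the only critical point there, and the claim follows.

Now let $q_\mu>0$, $q_0=q_\mu/2$ and $x>\IT(U,\mu)$. Take $\delta$ small, then $\rho=2^{-j}\delta$ small, and put $\ep=\rho^{4/3}$. Write $H=\sqrt{1-s^2}H_0+sH_1$, where $H_0,H_1$ are independent copies of $H$ and $s$ is a small constant times $\ep$.

Suppose that $H_0$ and $H_1$ are regular. A critical point for $H$ that satisfies \eqref{eq:type} with $\ep/2$ is then an $\ep$-solution of type $(U,\mu)$ for $H_0$. By \eqref{eq:I}, \eqref{eq:my} and Lemma \ref{lem:cover}, with high probability these $\ep$-solutions are covered by $\exp((x+C\delta^{1/6})N)$ balls $B(y,\rho)$ that depend only on $H_0$.

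We claim that, given such an $H_0$, the expected number of critical points in one ball, on the event that $H_1$ is regular, is at most $\exp(\rho^{1/7}N)$. Markov's inequality then gives $I_{\rm crit}(U,\mu)\le x+C\delta^{1/7}$, which proves (a).

Let $\cF_0,A,L$ refer to $H_0$ and to the centre $y$, and let $\theta=\rho^{1/6}$. Obtain $\tilde A$ from $A$ by raising all singular values below $\theta$ to $\theta$. In the ball, the Jacobian of $\cF$ has norm at most $C$. It differs from $A$ by a matrix of norm at most $C\rho^{1/2}$ plus a matrix of rank at most $\rho N$. By interlacing of singular values, its determinant has modulus at most
\[
(C/\theta)^{\rho N}(1+C\rho^{1/3})^N|\det\tilde A|\le e^{\theta N}|\det\tilde A|.
\]
Let $\psi(z)$ be the density of $\cF(y+z)$ at $0$, given $H_0$. The field $\cF$ almost surely has no degenerate zeros in the ball. By the Kac--Rice formula \cite[Chapter 6]{AW09}, the expected number in the claim is at most $e^{\theta N}|\det\tilde A|\int_{\|z\|\le\rho}\psi(z)dz$.

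With $m'=\tanh(y+z)$, the vector $\cF(y+z)$ is Gaussian with mean $\cF_0(y+z)+O(s^2)$ and covariance $s^2(\xi'(q_{m'})I+\frac1N\xi''(q_{m'})m'm'^{\mathsf T})$. Fix the set $S$ in \eqref{eq:lin}. Let $V$ be the span of $m$, of $L\R^S$, and of the left singular vectors of $A$ with singular value below $\theta$. Its dimension is at most $C\theta N$. Let $\Pi$ be the projection onto $V^\perp$, so that $\Pi A=\Pi\tilde A$, and put
\[
w=\frac{\cF_0(y)+\tilde Az}{s\sqrt{\xi'(q_m)}},\qquad\|w\|\le C\rho^{-1/3}.
\]
By \eqref{eq:lin} and $\|m'-m\|\le\rho$, the mean has distance at least $s\sqrt{\xi'(q_m)}\,(\|\Pi w\|-C\theta)$ from the line $\R m'$. Here we used $\rho^{3/2}\le Cs\theta$. Consequently
\[
\psi(z)\le\big(2\pi s^2\xi'(q_m)\big)^{-N/2}\exp\Big(-\frac N2(1-C\theta)\|\Pi w\|^2+C\theta N\Big).
\]
Change variables from $z$ to $w$, which cancels $|\det\tilde A|$. The Gaussian integral over $V^\perp$ contributes at most $e^{C\theta N}$. The volume of $\{w\in V:\|w\|\le C\rho^{-1/3}\}$ is at most $e^{C\theta\log(1/\rho)N}$. Summing over $S$ proves the claim.
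\end{proof}

\subsection{Existence of local maxima}
\begin{proof}[Proof of Theorem \ref{thm:exact}(b)]
If $\delta_0\in D$, then $m=0$ contributes the annealed free energy to \eqref{eq:vp}. So $\mu_*=\delta_0$ by uniqueness, and $\xi''(0)<1$ by \eqref{eq:nonmarg}. The exception in part (a) therefore does not occur in $D$. It remains to prove that $I_{\max}(U_*,\mu_*)\ge I_*$, with $\liminf$ in the definition. The limit \eqref{eq:sum} then follows by compactness of $[-C,C]\times\mathcal K$.

By Lemma \ref{lem:rec} 2), $\mu_*$ is an interior point of $D$. By Lemma \ref{lem:RS}, for small $\theta_0>0$ we have
\begin{equation}\label{eq:dom}
\HT(m)\le F_\zeta(m)\qquad\text{for all $\zeta$ and all $m$ with }d(\mu_m,\mu_*)\le\theta_0 .
\end{equation}

\emph{The case $q_P=q_*$.} The derivative of $\E M_s^2$ at $q_*$ is the left side of \eqref{eq:nonmarg}. So $q_*$ is the only solution of $\E M_s^2=s$ within distance $2\theta_0$ of $q_*$, if $\theta_0$ is small. Let $m$ maximize $\HT$ on the set in \eqref{eq:dom}. By Lemma \ref{lem:anc} the maximum is at least $N(f-o(1))$. By \eqref{eq:dom} and Lemma \ref{lem:law} for $\zeta_P$, we get $\frac1N\HT(m)\to f$, then $q_m\to q_*$, and then $\mu_m\to\mu_*$. So the constraint is not active, and $m$ is a local maximum. This suffices, since $I_*=0$.

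\emph{The case $q_P=0<q_*$.} Now $f=\log2+\xi(1)/2$. Call $\sigma$ \emph{$(\rho,c)$-rigid} if every $m$ with
\[
d(\mu_m,\mu_*)\le\theta_0,\qquad|\ip m\sigma-q_*|\le\theta_0,\qquad\HT(m)\ge N(U_*-c)
\]
satisfies $|\ip m\sigma-q_*|\le\rho$ and $|q_m-q_*|\le\rho$. We claim that, if $\theta_0$ is small, then for every $\rho>0$ there is $c>0$ with
\begin{equation}\label{eq:rigid}
\E Z(\{\sigma\text{ not $(\rho,c)$-rigid}\})\le e^{N(f-c)}\qquad\text{for large }N.
\end{equation}

By Gaussian tilting and symmetry, we must show that $\mathbf 1$ is rigid for $H+N\xi(\ip\cdot{\mathbf 1})$ with probability at least $1-e^{-cN}$. For $r$ near $q_*$ let $\zeta_r=1_{[r,1]}$ and $t=\xi'(r)$. Then $\cP(\zeta_r,t)=\E\log2\cosh(t+B_t)+\On(r)$. So \eqref{eq:logmgf} and \eqref{eq:Psi} give
\[
\cP(\zeta_r,t)+\xi(r)-tr=f+\Psi_{\delta_0}(r).
\]
By \eqref{eq:dom}, the TAP energy of $m$ for the shifted Hamiltonian is at most
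\begin{equation}\label{eq:shifted}
F_{\zeta_r,t}(m)-N\cP(\zeta_r,t)+N\big(f+\Psi_{\delta_0}(r)\big)+CN(\ip m{\mathbf 1}-r)^2 .
\end{equation}
By \eqref{eq:nonmarg}, $\Gamma_{\delta_0}'(q_*)<1$. Hence $f+\Psi_{\delta_0}$ has a strict local maximum at $q_*$, with value $U_*$. Apply Lemma \ref{lem:law} 1) to \eqref{eq:shifted} on a fine grid of values $r$. For small $c$ this forces $\ip m{\mathbf 1}$ to be as close to $q_*$ as we wish.

Next use \eqref{eq:shifted} with $r=q_*$, together with Lemma \ref{lem:law} 2). It follows that $|q_m-\E M_{q_m}^2|$ is as small as we wish, where $M$ now belongs to $(\zeta_{q_*},\xi'(q_*))$. For this process $X_{q_*}$ has the law of $t+B_t$. So $\E M_s^2-s$ vanishes at $q_*$, and its derivative there is negative by \eqref{eq:nonmarg}. Thus $q_m$ is close to $q_*$, and \eqref{eq:rigid} is proved.

Fix a small $\theta\le\theta_0/2$. Let $\rho=\theta^2/4$, and take $c\le\theta$ as in \eqref{eq:rigid}. Choose $\delta$ small, then $k$ large, and then $\eta$ and $\ep$ small. By Lemma \ref{lem:count}, with high probability there is a $\delta$-separated family $\mathcal A$ of at least $e^{N(I_*-c/4)}$ $\ep$-solutions of type $(U_*,\mu_*)$. For $m\in\mathcal A$ let $m'$ maximize $\HT$ on $\{\|m'-m\|\le\theta\}$. Let $\cG_m$ be given by Proposition \ref{prop:band} with $\mu=\mu_*$ and $e=m'$.

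Suppose that $\|m'-m\|=\theta$. Then no $\sigma\in\cG_m$ is rigid. Indeed, rigidity applied to $m'$, together with property (b), would give
\[
\theta^2=q_m+q_{m'}-2\ip m{m'}\le3\rho+2\ep+2\eta<\theta^2 .
\]
By \eqref{eq:weight}, \eqref{eq:disjoint}, \eqref{eq:rigid} and Markov's inequality, with high probability there are at most $e^{N(I_*-c/2)}$ such $m$. For all other $m\in\mathcal A$ the point $m'$ is a local maximum.

By \eqref{eq:my} and Lemma \ref{lem:cover}, each local maximum arises from at most $e^{C\theta^{1/6}N}$ elements of $\mathcal A$. So there are at least $e^{N(I_*-C\theta^{1/6})}$ local maxima within distance $\theta$ of $\mathcal A$. Letting $\theta\downarrow0$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pure}]
We restore $\beta$. By the characterization of $\zeta_P$ in Section \ref{sec:prel}, $q_P=0$ if and only if
\[
\int_0^r\xi''(s)\big(\gamma(\beta^2\xi'(s))-s\big)ds\le0\qquad\text{for all }r\in(0,1].
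\]
Each of these integrals is strictly increasing in $\beta$. So they are all negative for $\beta<\beta_s$, and there $q_*>0$ implies $I_*>0$.

The positive solutions of $q=\gamma(\beta^2\xi'(q))$ correspond to the solutions of $\beta^2=\chi(t)$, where $\chi(t)=t/\xi'(\gamma(t))$. The function $\chi$ is real analytic on $(0,\infty)$. It tends to infinity at both ends, because $\gamma(t)\le\min(t,1)$. So positive solutions exist exactly when $\beta\ge\beta_d$.

At $\beta_d$ the integrand above is non-positive. It is negative for small $s>0$, locally uniformly in $\beta$. So the inequalities persist slightly above $\beta_d$, and $\beta_d<\beta_s$.

Finally, for $\beta\le\beta_s$ the condition \eqref{eq:nonmarg} can fail only if $\beta^2$ is a critical value of $\chi$. There are finitely many critical values in $(0,\beta_s^2]$.
\end{proof}

\end{document}
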